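# Indexing: After the End

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozachinskiy, Opazo and Urrutia proved that a constant number of small state-space (SSM) layers cannot return the $i$-th of $n$ bits when the index $i$ comes last. Their bound holds at infinite precision and allows the layers to use the exponential function. We ask how far it extends when the index is followed by $T$ pause tokens.

The answer depends on the exponential function. Without it, the impossibility persists up to $T=2^{n^{1-o(1)}}$, which is tight. With it, this extension is false: two SSM layers of constant size solve the task with $T=2^{O(n^{2/3}\log^{1/3}n)}$. Both results are unconditional.

The construction also gives arithmetic formulas of this size, with monomials at the leaves, that have $2^n-1$ positive roots. The best previous size bound known to us is $2^{O(n/(\log n)^{1/4})}$, from the recent disproof of the $\tau$-conjecture for Newton polygons.

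## 1 Introduction

Most lower bounds for recurrent architectures count the bits in the hidden state. At infinite precision this is of no use, because one real number can hold the entire input. One has to show instead that the information cannot be *read back*.

Kozachinskiy, Opazo and Urrutia [13] did this for *right-hand indexing*. The input consists of bits $\sigma_1,\dots,\sigma_n$ followed by an index $i$, and the output is $\sigma_i$. They showed that no $O(1)$ layers of size $n^{o(1)}$ solve this task, for RNNs, SSMs and causal linear attention. Their proof bounds the VC dimension of the computation performed after the last bit. In that bound, $x\mapsto e^x$ is one more operation, on a par with addition and multiplication.

The proof relies on the answer being due immediately. A standard way to give a model more time is to append *pause tokens*, which carry no information about the input [9, 16]. An RNN can use them to pop bits off a stack, one per token [17]. In an SSM the update is linear in the state, and it is much less clear what pause tokens can do. The argument of [13] still works for $n^{1/2-\varepsilon}$ of them and says nothing beyond $\sqrt n$.

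**Our results.** Call a layer *algebraic* if it does not use the exponential function.

- For algebraic SSM and causal linear-attention layers, the impossibility extends almost to exhaustive search. Any $n^{o(1)}$ layers of size $n^{o(1)}$ need $2^{n^{1-o(1)}}$ pause tokens, and $n2^n$ suffice. This part uses standard sign-pattern counting.

- Our main result is that this extension fails in the model of [13]. Two constant-size SSM layers, evaluating one exponential per token, solve the task with $2^{O(n^{2/3}\log^{1/3}n)}$ pause tokens. Thus, with $T$ pause tokens, constant-size algebraic models can index $\Theta(\log T)$ bits, while models with exponentials can index at least $(\log T)^{3/2-o(1)}$.

- The same construction gives formulas with $S$ monomial leaves that have $2^{(\log S)^{3/2-o(1)}}$ real roots, or that many vertices in their Newton polygon.

| SSM layers | Pause tokens necessary | Pause tokens sufficient |
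|---|---|---|
| Algebraic | $2^{n^{1-o(1)}}$ | $n2^n$ |
| With exponentials | $n^{1/2-o(1)}$ (argument of [13]) | $2^{O(n^{2/3}\log^{1/3}n)}$ |

*Table 1. Lower bounds hold for $n^{o(1)}$ layers of size $n^{o(1)}$. Upper bounds use two layers of size $O(1)$.*

The construction views the input as $m^2$ digits in base $t$, packed into one real number. A formula sums over guesses for the digits, with exponential weights that make the correct guess dominate. Checking a digit requires knowing all the earlier ones, so the obvious formula nests $m^2$ sums and has size $t^{m^2}$.

We nest only $2m$ sums. Some guesses are then unable to see the digits they need. A linear equation between the guesses lets other parts of the formula do the checking for them. Enforcing an equation multiplies the size by $t^{O(1)}$, so one equation per digit would gain nothing. The main point is that the same $m$ equations can serve all $m^2$ digits.

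### 1.1 Further related work

Lower bounds for multi-layer SSMs at finite precision were obtained by Zubić et al. [19]. Merrill et al. [14] relate linear RNNs to logarithmic-depth arithmetic circuits. Our algebraic lower bound follows the layer-by-layer counting of Bartlett, Maiorov and Meir [2].

Koiran's real $\tau$-conjecture [11] asserted that a sum of products of sparse polynomials has polynomially many real roots. Koiran, Portier, Tavenas and Thomassé [12] proposed an analogue for Newton polygons. Hrubeš and Yehudayoff [10] studied Newton polygons of general formulas and gave a linear bound for monotone ones.

Both conjectures were recently disproved in [1], which is the closest earlier result. Its Corollary 5.2 gives $2^n-1$ positive roots with a representation of size $2^{O(n/(\log n)^{1/4})}$. This is still $2^{n^{1-o(1)}}$, so it cannot separate the rows of Table 1. We save a power of $n$ in the exponent, and our proof does not use [1]. Our formulas have growing depth, so we do not improve [1] for sums of products of sparse polynomials.

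Selecting digits one at a time, using redundant copies and rapidly decreasing weights, is an idea from the parametric shortest path bounds of Carstensen [6] and Mulmuley and Shah [15]; see also [7]. These give $2^n$ breakpoints for branching programs of size $2^{O(\sqrt n)}$. The standard conversion to formulas loses the entire gain. Our reuse of equations is similar in spirit to catalytic computation [5].

## 2 Preliminaries

### 2.1 Sign patterns and formulas

Logarithms are to base 2 unless written $\ln$. As in [13], the *arithmetic complexity* of a map is the number of operations needed to compute it. The operations are $+,-,\times,/$, comparisons and $x\mapsto e^x$, and real constants are allowed.

**Theorem 1** (Warren's bound, see [8]). *Any $q\ge1$ polynomials of degree at most $\Delta\ge1$ in $p$ real variables have at most $(8e\Delta q)^p$ sign vectors in $\{-,0,+\}^q$.*

**Definition 2.** A *formula* is a binary tree whose internal nodes are labelled $+$ or $\times$. Its *size* is the number of leaves. In an *exponential formula*, every leaf is a function $\gamma e^{\lambda\theta}$ of one real variable $\theta$, where $\gamma,\lambda\in\mathbb R$.

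Let $E_{ab}$ be the $3\times3$ matrix with 1 in position $(a,b)$ and 0 elsewhere.

**Theorem 3** (Brent [4]; Ben-Or and Cleve [3]). *If $P$ has a formula of size $S$, then $I+PE_{13}$ is a product of $S^{O(1)}$ matrices of the form $I\pm\xi E_{ab}$, where $\xi$ is a constant or a leaf of the formula.*

### 2.2 Layers and tasks

We use the model of [13]. An arbitrary embedding maps each pair (token, position) to a vector in $\mathbb R^d$. The layers are applied in turn. A linear map sends the final vector at the last position to two scores, and the correct answer must get the strictly larger one.

**Definition 4.** An *SSM layer* has an initial state $h_0\in\mathbb R^d$ and transforms $x_1,x_2,\ldots\in\mathbb R^d$ into $y_1,y_2,\ldots\in\mathbb R^d$ by
$$h_k=A(x_k)h_{k-1}+B(x_k),\qquad y_k=\phi(x_k,h_k).\tag{1}$$
Its size is $d^2+2d$ plus the arithmetic complexities of $A$, $B$ and $\phi$.

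A *causal linear-attention layer* has matrices $Q,K,V$, a kernel map $\psi\colon\mathbb R^d\to(0,\infty)^d$ and a ReLU MLP $\mathcal N$. It outputs
$$y_k=\mathcal N\left(x_k+\frac{\sum_{j\le k}Vx_j\,\psi(Kx_j)^T\psi(Qx_k)}{\sum_{j\le k}\psi(Kx_j)^T\psi(Qx_k)}\right).$$
Its size is $3d^2$ plus the number of parameters of $\mathcal N$ and the arithmetic complexity of $\psi$.

A layer is *algebraic* if its maps are computed, within the stated size, without $x\mapsto e^x$.

A linear-attention layer also has the form (1), with $A=I$. Its state consists of the $d^2+d$ entries of $\sum_j Vx_j\psi(Kx_j)^T$ and $\sum_j\psi(Kx_j)$. So a layer of either kind and of size $s$ has at most $s$ state coordinates and performs $O(s)$ operations per token.

**Indexing with pause tokens.** The task $\mathrm{RHI}(n,T)$ has $n+1+T$ tokens: the bits $\sigma_1,\dots,\sigma_n$, the index $i\in\{1,\dots,n\}$, and $T$ copies of a blank symbol. The answer is $\sigma_i$. The task of [13] is $\mathrm{RHI}(n,0)$.

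**Remark 5.** Suppose that $L$ layers of size $s$ solve $\mathrm{RHI}(n,T)$. The answer is computed in $O(Ls(T+1))$ operations from the embedding of $i$ and the at most $Ls$ state coordinates at position $n$. The VC dimension bound used in [13] is quadratic in both quantities, so $n=O(L^4s^4(T+1)^2)$. This gives the entry $n^{1/2-o(1)}$ in Table 1.

## 3 Pause Tokens and Algebraic Layers

**Theorem 6.**

*a) Suppose that $L$ algebraic SSM or causal linear-attention layers of size at most $s$ solve $\mathrm{RHI}(n,T)$. Then*
$$n=O\big(L^3s\,(s+\log(n+T))\big).$$
*In particular, $T\ge2^{n^{1-o(1)}}$ if $L,s=n^{o(1)}$, and $T\ge2^{\Omega(n)}$ if $L,s=O(1)$.*

*b) Two algebraic SSM layers of size $O(1)$ solve $\mathrm{RHI}(n,n2^n)$.*

*Proof.* a) Let $w(\sigma)\in\mathbb R^p$, with $p\le Ls$, list the states of all layers at position $n$. Everything computed afterwards depends only on $w(\sigma)$ and $i$.

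Say that a tuple of quantities has *degree at most $\Delta$* on a set $C\subseteq\{0,1\}^n$ if on $C$ it equals $(f_1/g,\dots,f_r/g)$ evaluated at $w(\sigma)$. Here $f_1,\dots,f_r,g$ are polynomials of degree at most $\Delta$, and $g(w(\sigma))\ne0$ on $C$. Appending the result of one arithmetic operation to a tuple at most doubles its degree. A comparison of two entries is decided by the sign of $(f_a-f_b)g$.

We use the following *refinement step*. Suppose that we have at most $n(T+1)$ tuples of degree at most $\Delta$ on $C$, and we run an algebraic algorithm with $O(s)$ operations on each. Every algorithm unfolds into a decision tree with $2^{O(s)}$ tests, each of which is the sign of a polynomial of degree at most $2^{O(s)}\Delta$. By Theorem 1, the signs of all these polynomials split $C$ into at most
$$\big(2^{O(s)}n(T+1)\Delta\big)^p\tag{2}$$
parts. On each part, every run follows a fixed branch, so its output has degree at most $2^{O(s)}\Delta$.

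We now refine the partition $\{\{0,1\}^n\}$ layer by layer. For a suitable $D=2^{O(s)}(T+1)$, we maintain the following invariant: on each part, for every index and every position $k>n$, the output of layer $\ell$ has degree at most $D^\ell$. For $\ell=0$ these vectors are constants.

Assume the invariant for $\ell-1$. One refinement step gives each pair $(A(x_k),B(x_k))$ degree at most $\Delta'=2^{O(s)}D^{\ell-1}$. The state $h_n$ has degree 1, and each application of the recurrence (1) adds at most $\Delta'$ to the degree. Hence every pair $(x_k,h_k)$ has degree $O((T+1)\Delta')$. A second refinement step, applied to $\phi$, restores the invariant.

One more step fixes the comparison of the two output scores for every index. Now the strings in one part receive the same answer for every $i$, so every part is a singleton. We made $2L+1$ steps, each with $\Delta\le D^L$. By (2),
$$n\le(2L+1)\,p\cdot O\big(L(s+\log(n+T))\big).$$

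b) The first layer sums the embeddings to obtain the integer $u=i+n\sum_k2^{k-1}\sigma_k$. It lies in $\{1,\dots,n2^n\}$ and determines the input. The embedding of the $r$-th pause token contains $r$ and the answer, written as $\pm1$, for the input with $u=r$. The layer outputs this answer if $u=r$, and outputs 0 at all other tokens. The second layer sums these outputs. ∎

## 4 Pause Tokens: Exponentials Help

Write $S(n)$ for a quantity of the form $2^{O(n^{2/3}\log^{1/3}n)}$.

**Theorem 7.**

*a) There are numbers $\omega_1,\dots,\omega_n$ and exponential formulas $P_1,\dots,P_n$ of size $S(n)$ such that*
$$(2\sigma_i-1)\,P_i\Big(\sum_k\omega_k\sigma_k\Big)>0\qquad\text{for all }\sigma\in\{0,1\}^n\text{ and all }i.\tag{3}$$

*b) Two SSM layers of size $O(1)$ solve $\mathrm{RHI}(n,T)$ with $T=S(n)$.*

*c) There is a nonzero polynomial in $\mathbb R[X]$ with at least $2^n-1$ positive roots that has a formula of size $S(n)$ with monomials at the leaves. The same size suffices for a polynomial in $\mathbb R[X,Y]$ whose Newton polygon has at least $2^n$ vertices.*

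*Proof.* a) Let $m\ge2$ be the least integer with $m^3\log m\ge n$. Put
$$M=m^2,\qquad t=2^{\lceil m\log m\rceil}.$$
Then $t^M\ge2^n$ and $m^2\log m=O(n^{2/3}\log^{1/3}n)$.

**Digits.** Pad $\sigma$ with zeros and cut it into $M$ groups of $\log t$ bits. Read the groups as digits $a_1,\dots,a_M\in\{0,\dots,t-1\}$. For any such vector $a$, define
$$\theta(a)=\sum_{j=1}^Ma_ju_j,\qquad u_j=(2t)^{M-j}.$$
This is a linear function of the bits, and its coefficients are the $\omega_k$.

Let $r_p=\theta(a)-\sum_{j<p}a_ju_j$ be what remains after removing the digits before the $p$-th. Since
$$0\le r_p-a_pu_p\le(t-1)\frac{u_p-1}{2t-1}<\frac{u_p}2,$$
the digit $a_p$ is the unique integer nearest to $r_p/u_p$. Equivalently,
$$y\mapsto2yr_p-u_py^2\quad\text{has its unique maximum over }\mathbb Z\text{ at }y=a_p.\tag{4}$$

**A forest of guesses.** Call $1,\dots,M$ *labels*, and split them into $m$ consecutive blocks of length $m$. Let $\mathcal F_0$ be the empty forest. For $\ell=1,\dots,m$, build $\mathcal F_\ell$ as follows.

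- It has $m$ roots, called *readers*, one for each label in block $\ell$.
- Each of these readers has $m$ children, called *guessers*, again one for each label in block $\ell$.
- Below each of these guessers we attach a fresh copy of $\mathcal F_{\ell-1}$.

We work in $\mathcal F_m$. Every path from a root to a leaf has $2m$ nodes. The node counts satisfy $R_\ell+1=m^2(R_{\ell-1}+1)+m+1$, so $\mathcal F_m$ has $R\le(m+1)^{2m}$ nodes.

Write $j(v)$ for the label of a node $v$. Give $v$ the *charge* $c_v=-m$ if it is a reader and $c_v=1$ if it is a guesser. The top two levels of each copy of $\mathcal F_\ell$ contain one reader and $m$ guessers for each label of block $\ell$. Therefore
$$\sum_{v:\,j(v)=j}c_v=0\qquad\text{for every label }j.\tag{5}$$

All congruences below are modulo $m$. For a label $p$, let
$$V_p=\{\text{readers with label }p\}\ \cup\ \{v: j(v)>p,\ j(v)\equiv p\}.$$
Every $v\in V_p$ has, for each $j<p$, a proper descendant with label $j$. Indeed, a reader has descendants with all labels of its own block and of all earlier blocks. A node with $j(v)>p$ and $j(v)\equiv p$ belongs to a later block than $p$, and it has descendants with all labels of the blocks before its own. We fix one such descendant and call it $v[j]$.

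An *assignment* $y$ gives every node a value $y_v\in\{0,\dots,t-1\}$. It is *balanced* if it satisfies the $m$ equations
$$b_k(y):=\sum_{v:\,j(v)\equiv k}c_vy_v=0,\qquad k=0,\dots,m-1.$$
The *correct* assignment for $a$ is $y^a_v=a_{j(v)}$. It is balanced by (5).

**Scores.** We would like to reward every node with label $p$ according to (4). A guesser with label $p$ need not see the digits that determine $r_p$, so we let the nodes of $V_p$ collect its reward. Define
$$G_p(y,\theta)=2\sum_{v\in V_p}\big(\mathbf 1[j(v)=p]-c_v\big)\,y_v\Big(\theta-\sum_{j<p}u_j\,y_{v[j]}\Big)-u_p\sum_{v:\,j(v)=p}y_v^2 .$$

*Claim. If $y$ is balanced and agrees with $y^a$ on all nodes with labels below $p$, then*
$$G_p(y,\theta(a))=\sum_{v:\,j(v)=p}\big(2y_vr_p-u_py_v^2\big).\tag{6}$$

To prove the claim, note first that every factor $\theta(a)-\sum_{j<p}u_jy_{v[j]}$ equals $r_p$. Next, the coefficient $\mathbf 1[j(v)=p]-c_v$ is zero for guessers with label $p$, so we may add these nodes to the sum over $V_p$. This gives
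$$\sum_{v\in V_p}\big(\mathbf 1[j(v)=p]-c_v\big)y_v=\sum_{v:\,j(v)=p}y_v\;-\sum_{v:\,j(v)\ge p,\ j(v)\equiv p}c_vy_v .$$
Since $y$ is balanced, the last sum equals
$$-\sum_{v:\,j(v)<p,\ j(v)\equiv p}c_vy_v=-\sum_{j<p,\ j\equiv p}a_j\sum_{v:\,j(v)=j}c_v,$$
which is zero by (5). This proves the claim. It also shows why an equation can be reused: once a label is guessed correctly everywhere, its nodes drop out of the equation.

Now let $y\ne y^a$ be balanced, and let $p$ be the least label of a node where they differ. The claim applies to both assignments at all labels $q\le p$. At $\theta=\theta(a)$, formulas (6) and (4) give
$$G_q(y,\theta)=G_q(y^a,\theta)\quad\text{for }q<p,\qquad G_p(y,\theta)<G_p(y^a,\theta).$$
Put $G=\sum_pH^{M+1-p}G_p$. Then $G(y^a,\theta(a))-G(y,\theta(a))$ is a nonconstant polynomial in $H$ with a positive leading coefficient. There are finitely many pairs $(a,y)$, so we can fix an integer $H$ that makes all these differences larger than $R\ln t$. As there are $t^R$ assignments,
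$$e^{G(y^a,\theta(a))}>\sum_{y\text{ balanced},\ y\ne y^a}e^{G(y,\theta(a))}\qquad\text{for every }a.\tag{7}$$

For a node $v_0$ and a function $\varepsilon\colon\{0,\dots,t-1\}\to\{\pm1\}$, consider
$$P(\theta)=\sum_{y\text{ balanced}}\varepsilon(y_{v_0})\,e^{G(y,\theta)}.\tag{8}$$
By (7), the sign of $P(\theta(a))$ is $\varepsilon(a_{j(v_0)})$. To obtain $P_i$, choose $v_0$ labelled by the digit that contains $\sigma_i$, and let $\varepsilon$ be $+1$ exactly when the corresponding bit of this digit is 1. Then (3) holds.

**The formula.** It remains to write (8) as a small exponential formula. We first remove the balance condition by interpolation.

We have $|b_k(y)|\le mRt$. Put $Z=2mRt+1$ and $E(y)=\sum_{k=0}^{m-1}Z^kb_k(y)$. Then $|E(y)|\le(Z^m-1)/2$, and $E(y)=0$ exactly when $y$ is balanced. Since Vandermonde matrices are invertible, there are rationals $\gamma_1,\dots,\gamma_{Z^m}$ with
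$$\sum_{z=1}^{Z^m}\gamma_zz^E=\mathbf 1[E=0]\qquad\text{for all integers }E\text{ with }|E|\le\frac{Z^m-1}2.$$
Hence $P=\sum_z\gamma_zF_z$, where
$$F_z(\theta)=\sum_{\text{all }y}\varepsilon(y_{v_0})\,z^{E(y)}e^{G(y,\theta)}.$$

The score $G$ is an integer linear combination of terms $\theta y_v$, $y_v^2$ and $y_vy_{v[j]}$. Assign the first two kinds to $v$, and the third to the descendant $v[j]$. This writes
$$G(y,\theta)=\sum_v\big(\alpha_vy_v\theta+\beta_v(y)\big),$$
where $\alpha_v$ and $\beta_v(y)$ are integers, and $\beta_v(y)$ depends only on the values of $v$ and its ancestors.

Since $E$ is linear in $y$, the summand of $F_z$ factors as $\prod_vW_v$. Here $W_v$ is $e^{\alpha_vy_v\theta+\beta_v(y)}$ times a constant determined by $z$, $v$ and $y_v$. Once the values on the path from the root to $v$ are fixed, $W_v$ is a single leaf of an exponential formula.

For each choice of values of the proper ancestors of $v$, define recursively
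$$\Phi_v=\sum_{y_v=0}^{t-1}W_v\prod_{v'\text{ a child of }v}\Phi_{v'}.$$
By distributivity, $F_z$ is the product of $\Phi_v$ over the roots $v$. The $k$-th node on a path from a root contributes $t^k$ leaves, so this formula has at most $Rt^{2m}$ leaves. The size of $P$ is therefore at most
$$Z^m\,(Rt^{2m}+1)=2^{O(m^2\log m)},$$
because $\log R$, $\log t$ and $\log Z$ are all $O(m\log m)$. This proves a).

b) We show more generally that formulas of size $S$ satisfying (3) yield two constant-size layers for $T=nS^{O(1)}$.

By Theorem 3, each matrix $I+P_r(\theta)E_{13}$ is a product of $S^{O(1)}$ factors $I+e^{\lambda\theta}U$, where $\lambda\in\mathbb R$ and $U\in\mathbb R^{3\times3}$ are constants. For $r=1,\dots,n$, reserve one pause token for each factor, listing the factors from right to left.

Take $d=13$. The bit $\sigma_k$ is embedded as $(\omega_k\sigma_k,0,\dots,0)$, and the index as $(0,i,0,\dots,0)$. A reserved pause token is embedded as $(0,0,r,\lambda,U)$. Any further pause tokens are embedded as zero.

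The first layer has $A=I$ and sums the first two coordinates. Its output map copies the other coordinates from the input. A reserved pause token then holds $(\theta,i,r,\lambda,U)$, where $\theta=\sum_k\omega_k\sigma_k$.

The second layer uses three state coordinates, initially $(0,0,1)^T$, and has $B=0$. On these coordinates its transition matrix is $I+e^{\lambda\theta}U$ if $r=i$, and $I$ otherwise. All tokens other than the reserved ones have $U=0$ and leave the state unchanged. The final state is therefore $(P_i(\theta),0,1)^T$.

The layer outputs its state, and the answers 0 and 1 get the scores $-P_i(\theta)$ and $P_i(\theta)$. By (3), the larger score belongs to $\sigma_i$. All maps in both layers have constant arithmetic complexity.

c) In (8), choose $v_0$ with label $M$ and $\varepsilon(y)=(-1)^y$. The numbers $\theta(a)$ increase in the lexicographic order of $a$. Since $t$ is even, the parity of $a_M$ alternates along this order. So $P$ has at least $t^M-1\ge2^n-1$ real roots. The $\alpha_v$ are integers, so the substitution $X=e^\theta$ turns the leaves into Laurent monomials and the real roots into positive ones.

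For the second statement, take $\varepsilon=1$ and replace $e^{\alpha_vy_v\theta+\beta_v(y)}$ by $X^{\alpha_vy_v}Y^{\beta_v(y)}$ in every $W_v$. Write $G(y,\theta)=\alpha(y)\theta+\beta(y)$. The formula now computes
$$\sum_{y\text{ balanced}}X^{\alpha(y)}Y^{\beta(y)},$$
a sum in which no terms cancel. Each $y^a$ is the only balanced assignment that maximizes $\alpha(y)\theta(a)+\beta(y)$. So the $t^M$ correct assignments give distinct vertices of the Newton polygon.

In both cases, negative exponents are removed by multiplying every $W_v$ by one sufficiently large monomial. This multiplies the result by the $R$-th power of that monomial and changes neither count. ∎

A gap remains in the second row of Table 1. The following adaptation of the argument in [11, 12] shows that a superpolynomial lower bound there would settle a major open problem.

**Proposition 8.** *If the permanent has polynomial-size formulas over $\mathbb R$, then two SSM layers of size $O(1)$ solve $\mathrm{RHI}(n,T)$ with $T=n^{O(1)}$.*

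*Proof.* Let $N(b)=\sum_k2^{k-1}b_k$, and put
$$P_i(\theta)=\sum_{b\in\{0,1\}^n}(2b_i-1)e^{4N(b)\theta-2N(b)^2}=e^{2\theta^2}\sum_b(2b_i-1)e^{-2(N(b)-\theta)^2}.$$
Since $2\sum_{r\ge1}e^{-2r^2}<1$, condition (3) holds with $\omega_k=2^{k-1}$. With $X_k=e^{2^{k+1}\theta}$, the summand of the first sum equals
$$(2b_i-1)\prod_k\big(1+b_k(X_k-1)\big)\prod_{k,l}\big(1+b_kb_l(e^{-2^{k+l-1}}-1)\big).$$
This is a formula of size $O(n^2)$ in $b$ and $X$. By Valiant's theorem [18], its sum over Boolean $b$ is the permanent of a polynomial-size matrix whose entries are constants and variables $X_k$. Under the hypothesis, each $P_i$ thus has an exponential formula of polynomial size. The proof of Theorem 7b) now applies. ∎

## 5 Conclusion

The lower bound of [13] holds with or without the exponential function, and pause tokens separate the two cases. For algebraic layers it extends to $2^{n^{1-o(1)}}$ pause tokens. For layers with exponentials it fails by $2^{n^{2/3+o(1)}}$.

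The construction uses exact real arithmetic and arbitrary position embeddings, as the model allows. It depends on cancellations between very large numbers, so it limits what can be proved in the model and makes no prediction about trained networks. It also uses non-diagonal transition matrices. We do not know whether a power saving is possible for constant-depth diagonal SSMs or linear attention, or whether the exponent $2/3$ can be lowered.

## References

[1] A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731.

[2] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[3] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

[4] R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 1974.

[5] H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC 2014.

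[6] P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

[7] K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. FOCS 2019.

[8] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[9] S. Goyal et al. Think before you speak: training language models with pause tokens. ICLR 2024.

[10] P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. CCC 2021.

[11] P. Koiran. Shallow circuits with high-powered inputs. ICS 2011.

[12] P. Koiran, N. Portier, S. Tavenas, S. Thomassé. A $\tau$-conjecture for Newton polygons. *Found. Comput. Math.*, 2015.

[13] A. Kozachinskiy, V. Opazo, F. Urrutia. Indexing: the Beginning and the End. arXiv:2607.22361.

[14] W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612.

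[15] K. Mulmuley, P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 2001.

[16] J. Pfau, W. Merrill, S. Bowman. Let's think dot by dot: hidden computation in transformer language models. COLM 2024.

[17] H. Siegelmann, E. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.

[18] L. Valiant. Completeness classes in algebra. STOC 1979.

[19] N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.
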